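\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumerate,xspace}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\adaptg}{$\text{AdaPT}_g$\xspace}
\newcommand{\adapto}{$\text{AdaPT}_o$\xspace}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\am}{\alpha_m}
\newcommand{\hFDP}{\widehat{\mathrm{FDP}}}

\title{Interactive FDR control with arbitrary valid $p$-values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \adaptg procedure of Chao and Fithian lets an analyst choose a rejection region interactively. It controls the false discovery rate (FDR) if the null $p$-values are independent and have non-decreasing densities. For $p$-values that are only known to be valid, its FDR can approach one. We remove the density assumption by changing the masking. The new procedure, \adapto, uses the same estimate of the false discovery proportion at the same level, and controls the FDR in finite samples for all independent super-uniform nulls. We determine the exact worst-case FDR for every masking scheme in a general class and every family of null distributions; the theorem of Chao and Fithian is a special case. Within this class we also find the exact cost of dropping the assumption. Showing the analyst each small $p$-value up to a factor $e^L$ inflates the estimated number of false discoveries by $1+1/L$. Showing her the masked values in full requires multiplying small $p$-values by a random factor of at most $e$. Both constants are optimal. If she sees masked values only as the threshold passes them, there is no inflation, and for decreasing mixture densities the most powerful \adaptg strategy remains available.
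\end{abstract}

\section{Introduction}

\subsection{Interactive Testing with Covariates}

Suppose that each of the hypotheses $H_1,\ldots,H_n$ comes with a $p$-value $p_i$ and a covariate $x_i$, on which we condition. If a procedure makes $R$ rejections and $V$ of them are true nulls, its false discovery proportion (FDP) is $V/\max\{R,1\}$. We want the mean of this ratio, the FDR, to be at most a given $\alpha\in(0,1)$ \citep{BH}. We say that \emph{the nulls are independent} if the null $p$-values are mutually independent and jointly independent of the others.

The Benjamini--Hochberg procedure needs only that independent nulls be \emph{super-uniform}, meaning $\PP(p_i\le u)\le u$ for all $u$. This is the definition of a valid $p$-value. It covers exact tests on counts, permutation tests with ties, $p$-values from tail bounds, and $p$-values maximized over a nuisance parameter.

Interactive procedures ask for more. They show the analyst a masked version of the data and let her decide, by any means, where to look for discoveries. For this, AdaPT \citep{AdaPT} requires mirror-conservative nulls, while STAR \citep{STAR} and \adaptg \citep{CF} require non-decreasing null densities. Validity implies neither property; see also \citet{Duan}. Recent masking methods keep assumptions of this kind \citep{KimPark}. The methods that do without them, reviewed in Section~\ref{sec:comparison}, fix the rejection curves in advance, fit them on other folds, or censor the $p$-values at a fixed level.

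This paper gives an interactive procedure for all independent super-uniform nulls (Theorem~\ref{thm:main}). Its guarantee and that of \adaptg both follow from an exact formula for the worst-case FDR of a masking scheme (Theorem~\ref{thm:exact}). We then show that the optimal power of \adaptg can be retained (Theorem~\ref{thm:power}), and that our two masking schemes attain the best possible constants (Theorems~\ref{thm:resolution} and~\ref{thm:e}).

\subsection{The \adaptg Procedure}\label{sec:adaptg}

Fix $0<\am\le\lambda<\nu\le1$ and let $\zeta=(\nu-\lambda)/\am$ be the \emph{stretch factor}. The \emph{tent mask} of \citet{CF} calls hypothesis $i$ \emph{red} if $p_i\le\am$, with masked value $m_i=p_i$, and \emph{blue} if $\lambda<p_i\le\nu$, with $m_i=(\nu-p_i)/\zeta$. (They include $\lambda$ in the blue interval, which makes no difference for continuous $p$-values.) The red and blue hypotheses form the initial masking set $\cM_0$.

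The analyst sees every $m_i$ and every $p$-value outside the current masking set $\cM_t$. She also sees the numbers $R_t$ and $A_t$ of red and blue hypotheses in $\cM_t$. She removes hypotheses from the masking set until
\begin{equation}\label{eq:fdphat}
\hFDP_t=\frac{1+A_t}{\zeta R_t}\le\alpha,
\end{equation}
and then rejects the red ones that remain. Theorem 2.1 of \citet{CF} states that the FDR is at most $\alpha$, whatever her strategy, provided that the nulls are independent and have non-decreasing densities.

\subsection{Shortcomings of the Density Assumption}\label{sec:short}

The assumption cannot simply be deleted from that theorem.
\begin{enumerate}[(i)]
\item Let $P_a$ be the law of $\max\{a,U\}$, where $U$ is uniform on $[0,1]$ and $0<a\le\am$. This is a uniform $p$-value reported with a floor. A masked value equal to $a$ is then almost surely red. Under the global null, an analyst who keeps only these hypotheses makes a rejection with probability tending to one as $n\to\infty$, so the FDR tends to one.
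\item Take the large-sample defaults of \citet{CF}, namely $\am=\lambda=0.3$, $\nu=0.9$ and $\zeta=2$. Let the nulls be permutation $p$-values, uniform on $\{1/N,\ldots,1\}$ with $N$ a multiple of $10$. A masked value $k/N\in(0,0.3)$ is as likely to be red as blue, whereas \eqref{eq:fdphat} presumes odds of one to two. By Theorem~\ref{thm:exact} below, the worst-case FDR is at least $\min\{1,2\alpha\}$.
\end{enumerate}
When the null law is known, one can randomize the $p$-value to make it uniform. Our concern is the case where it is not. \citet{CF} met irregular $p$-value histograms in two RNA-seq data sets, and responded by redrawing the blue $p$-values uniformly. Example (i) survives this change, because there the information leaks from the red side.

\section{The \adapto Procedure}

\subsection{Ordered Masking Schemes}

In \adaptg the masked value has two roles: it is compared with the threshold, and it is shown to the analyst. We separate them. Fix $0<\am<\nu\le1$ and $\zeta>0$. An \emph{ordered masking scheme} is a Markov kernel which, given a $p$-value, either leaves it unmasked or produces
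\[
\text{a \emph{view} } w,\qquad \text{a masked value } m\in[0,\am],\qquad \text{a color, red or blue.}
\]
The view may lie in any measurable space. We require that $p=0$ is always red, and we apply the kernel to each hypothesis with independent randomization.

A scheme is \emph{transparent} if $w=m$. It is \emph{faithful} if the red $p$-values are exactly those in $[0,\am]$, and $m=p$ for each of them. The tent mask has both properties. Each of our two new schemes keeps one.

\paragraph{The binned mask.}
Choose a finite or infinite sequence $\am=c_0>c_1>\cdots>0$ whose sum $Z=\sum_{k\ge0}c_k$ satisfies
\begin{equation}\label{eq:room}
\am+\zeta Z\le\nu .
\end{equation}
The \emph{cuts} $c_1,c_2,\ldots$ define bins $I_k=(c_{k+1},c_k]$. If the sequence ends at $c_K$, put $c_{K+1}=0$ and $I_K=[0,c_K]$; otherwise put $I_\infty=\{0\}$.
\begin{itemize}
\item If $p\le\am$, the color is red, $m=p$, and $w$ is the index of the bin containing $p$.
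\item If $\nu-\zeta Z<p\le\nu$, the color is blue. Draw $w=k$ with probability $c_k/Z$ and set
\begin{equation}\label{eq:binned}
m=\max\Bigl\{c_{k+1},\ \frac{c_k(\nu-p)}{\zeta Z}\Bigr\}.
\end{equation}
\end{itemize}
Other $p$-values are left unmasked. The cuts may be drawn at random, independently of $p$, and included in the view. This scheme is faithful.

Blue hypotheses are allotted to a bin in proportion to its right endpoint. The reason is that a super-uniform null can put mass $c_k$ on $I_k$, however narrow the bin. With no cuts there is no randomization, and the colors and masked values are those of the tent mask with $\lambda=\nu-\zeta\am$. We call this case the \emph{single-bin mask}.

\paragraph{The jittered mask.}
Assume $\lambda=\nu-\zeta\am\ge\am$, and draw $U$ uniformly from $[0,1]$.
\begin{itemize}
\item If $pe^U\le\am$, the color is red and $w=m=pe^U$.
\item If $\lambda<p\le\nu$, the color is blue and $w=m=\am U$.
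\end{itemize}
Other $p$-values are left unmasked. This scheme is transparent. Its blue half is the redrawing step of \citet{CF}.

\subsection{The Procedure}

Let $\cM_0$ be the set of masked hypotheses. At step $t$ the analyst's \emph{history} consists of the covariates, her own independent random seed, all the views, the masking sets and counts $(A_s,R_s)$ for $s\le t$, and the complete data of every hypothesis outside $\cM_t$. For $t=0,1,\ldots$, the \adapto procedure runs as follows.
\begin{enumerate}
\item If \eqref{eq:fdphat} holds, the analyst may stop and reject the red hypotheses in $\cM_t$. If $\cM_t$ is empty, the procedure ends without rejections.
\item If she continues, she submits a non-decreasing \emph{score function} $S_{i,t}:[0,\am]\to\mathbb{R}$ for each $i\in\cM_t$.
\item The hypothesis with the largest score $S_{i,t}(m_i)$ is unmasked and removed, giving $\cM_{t+1}$. Ties go to the smallest index.
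\end{enumerate}
A \emph{strategy} is any measurable rule, defined on all formal histories, for making these choices. Unless we say otherwise, the particular strategies used below stop at the first opportunity.

Constant scores let the analyst unmask any hypothesis she likes. With the tent mask, therefore, \adapto contains every \adaptg strategy. With the jittered mask she can apply any such strategy to the new masked values.

With the binned mask she can lower any covariate-dependent threshold until it meets a masked value, inspect that hypothesis, and refit. For each hypothesis still masked she knows an interval containing $m_i$, so a working model can be fitted by censored likelihood. A natural score is the fitted probability of being blue given $(m,x_i)$, replaced by its running maximum in $m$ if it is not monotone.

\subsection{FDR Control and Power for \adapto}

Let $\cS_\nu$ be the class of laws on $[0,1]$ such that
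\begin{equation}\label{eq:Snu}
\PP(p\le u)\le\frac{u}{\nu}\,\PP(p\le\nu)\qquad\text{for all }0\le u\le\nu .
\end{equation}
Thus $\cS_1$ is the class of all super-uniform laws. For $\nu<1$, the condition says that $p/\nu$ remains valid after $p$-values above $\nu$ are discarded, as in \citet{ZSS} and \citet{ADDIS}. A law with a non-decreasing density has a convex distribution function, so it lies in every $\cS_\nu$.

\begin{theorem}\label{thm:main}
Suppose that the nulls are independent and their laws lie in $\cS_\nu$. Then \adapto, with any binned mask or with the jittered mask, has FDR at most $\alpha$ for every $n$ and every strategy. In particular, with $\nu=1$ it controls the FDR for all independent super-uniform nulls.
\end{theorem}

The null laws may be unknown, discrete, and different from one another. The martingale proof for \adaptg is unavailable for the binned mask, since it conditions on all the masked values and these may determine the colors. What survives is a bound on cumulative odds, and the next theorem shows that this is precisely what is needed.

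Call a measurable set $E$ of pairs $(w,m)$ a \emph{lower set} if $(w,m)\in E$ and $0\le m'\le m$ imply $(w,m')\in E$. For a scheme and a class $\cP$ of null laws, let $\Gamma(\cP)$ be the least $\Gamma\ge0$ such that
\begin{equation}\label{eq:Gamma}
\zeta\,\PP_P\bigl(\text{red},\ (w,m)\in E\bigr)\le\Gamma\,\PP_P\bigl(\text{blue},\ (w,m)\in E\bigr)
\end{equation}
for all $P\in\cP$ and all lower sets $E$. Put $\Gamma(\cP)=\infty$ if there is no such constant.

\begin{theorem}\label{thm:exact}
Fix an ordered masking scheme and a class $\cP$. Taking the supremum over all $n$, all strategies, and all distributions whose nulls are independent with laws in $\cP$,
\[
\sup\ \mathrm{FDR}=\min\{1,\ \alpha\,\Gamma(\cP)\}.
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:fdr}. For the tent mask and a null density $f$, the two probabilities in \eqref{eq:Gamma} are $\int_G f(m)\,dm$ and $\zeta\int_G f(\nu-\zeta m)\,dm$, where $G=\{m:(m,m)\in E\}$. Hence $\Gamma\le1$ for non-decreasing densities, and we recover Theorem 2.1 of \citet{CF}.

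To study power, let the pairs $(x_i,p_i)$ be i.i.d.\ with conditional density $f(p\mid x)>0$. Under the tent mask, the probability that a masked hypothesis is blue given $(m,x)$ is
\[
q(m,x)=\frac{\zeta f(\nu-\zeta m\mid x)}{f(m\mid x)+\zeta f(\nu-\zeta m\mid x)} .
\]
The \emph{oracle} always unmasks the hypothesis with the largest $q_i=q(m_i,x_i)$. Theorem 2.2 of \citet{CF} states that it maximizes $\PP(R\ge r)$, for every $r$, among all \adaptg strategies.

\begin{theorem}\label{thm:power}
Suppose that $q(m,x)$ is non-decreasing in $m$, as it is whenever $f(p\mid x)$ is non-increasing in $p$ on $[0,\nu]$. Use the single-bin mask.
\begin{enumerate}[(a)]
\item With scores $q(\cdot,x_i)$, \adapto makes the same rejections as the oracle on every data set.
\item Assume $\PP(1\in\cM_0,\,q_1=c)=0$ for all $c$, and $\PP(1\in\cM_0,\,q_1<\alpha\zeta/(1+\alpha\zeta))>0$. Let the analyst unmask the first $n'=o(n)$ hypotheses, compute from them an estimate $\hat q$ with values in $[0,1]$ that is non-decreasing in $m$, and then use scores $\hat q(\cdot,x_i)$. If
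\[
\EE\bigl[\,|\hat q(m_n,x_n)-q_n|\,\one\{n\in\cM_0\}\bigr]\to0,
\]
then her rejection set differs from the oracle's in $o_P(n)$ hypotheses, and the oracle's $R/n$ converges in probability to a positive constant.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:power}. These modeling assumptions concern power only. The FDR guarantee holds without them.

\section{The Cost of Showing Masked Values}\label{sec:cost}

Call a scheme \emph{valid} if it gives FDR at most $\alpha$ for all $n$, all strategies and all independent nulls in $\cS_\nu$. By Theorem~\ref{thm:exact}, this is equivalent to $\Gamma(\cS_\nu)\le1$.

No valid scheme is both faithful and transparent. Indeed, the laws $P_a$ of Section~\ref{sec:short} lie in $\cS_\nu$, and under a faithful scheme they all give the same distribution of blue masked values. If $a$ is not an atom of that distribution, the lower set $\{w=a\}$ has red probability $a$ and blue probability zero, so $\Gamma=\infty$. We now determine how much of either property must be given up. The proofs are in Appendix~\ref{app:cost}.

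\subsection{Faithful Schemes}

For a uniform $p$-value define
\[
\Lambda(s)=\zeta^{-1}\,\PP(\text{blue},\ m\le s),\qquad 0<s<\am .
\]
At a fixed threshold $s$, a uniform null contributes $s$ to the expected number of false discoveries and $\Lambda(s)$ to the expectation of the estimate $A_t/\zeta$. So $\Lambda(s)/s$ is the factor by which uniform nulls are overcounted. It equals one for the tent mask and the single-bin mask. In a general binned mask, bin $k$ contributes $\min\{s,c_k\}\one\{c_{k+1}\le s\}$ to $\Lambda(s)$, and therefore
\begin{equation}\label{eq:load}
\Lambda(s)=s+\sum_{k\ge1}c_k\one\{c_k\le s\}.
\end{equation}
A cut at $c$ costs $c$ if it lies at or below the threshold, and nothing otherwise. For instance, cuts at $10^{-5},10^{-6},\ldots$ display the order of magnitude of every very small $p$-value, and raise $\Lambda(10^{-3})$ by about $1.1\%$.

Say that a faithful scheme has \emph{resolution} $(L,\gamma)$, where $L>0$ and $0\le\gamma\le1$, if some measurable function $\ell$ of the view satisfies
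\[
\PP\bigl(\ell(w)<p\le e^L\ell(w)\ \big|\ p\bigr)\ge\gamma\qquad\text{for every }p\in(0,\am].
\]

\begin{theorem}\label{thm:resolution}
Every valid faithful scheme with resolution $(L,\gamma)$ satisfies, for each integer $J\ge1$,
\begin{equation}\label{eq:average}
\frac1{JL}\int_{\am e^{-JL}}^{\am}\frac{\Lambda(s)}{s}\,\frac{ds}{s}\ \ge\ 1+\frac{\gamma}{L}-\frac1{JL}.
\end{equation}
In particular $\limsup_{s\to0}\Lambda(s)/s\ge1+\gamma/L$. Conversely, if $\am+\zeta\am\{1+(1-e^{-L})^{-1}\}\le\nu$, there is a binned mask with random cuts that has resolution $(L,\gamma)$ and
\[
\Lambda(s)=(1+\gamma/L)\,s\qquad\text{for all }0<s<\am .
\]
\end{theorem}

Thus locating every red $p$-value within a factor of $10$ costs a factor of about $1.43$, and within a factor of $100$ about $1.22$.

\subsection{Transparent Schemes}

A valid transparent scheme has to distort the red $p$-values. We compare schemes that produce no more blue hypotheses from a uniform null than the tent mask does, since producing more would amount to testing at a stricter level.

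\begin{theorem}\label{thm:e}
Consider a valid transparent scheme in which $p\le\am$ is never blue, and in which a uniform $p$-value satisfies $\PP(\mathrm{blue},\,m\in G)\le\zeta\,\mathrm{Leb}(G)$ for all Borel sets $G$. Suppose that, for some $p_0\in(0,\am]$ and $C>0$, every $p\in(0,p_0]$ is almost surely red with $m\le Cp$. Then $C\ge e$. The jittered mask meets these conditions with $C=e$ and $p_0=\am/e$.
\end{theorem}

\section{Comparison with Other Methods}\label{sec:comparison}

Table~\ref{tab:methods} lists the closest methods with finite-sample guarantees under independence.

Selective SeqStep+ \citep{BC} and Adaptive SeqStep \citep{LF16} allow super-uniform nulls. They use a fixed $p$-value cutoff and move along an ordering of the hypotheses. The martingale lemma of \citet{AdaPT} lets that ordering be interactive, but for such nulls it does not let the cutoff move.

Independent hypothesis weighting \citep{IHW} and SABHA \citep{SABHA} also allow super-uniform nulls; see also \citet{ZhaoZhou}. Their finite-sample FDR guarantees under independence require the weights to be fitted from $p$-values censored at a fixed level. With the single-bin mask the censoring level falls with the threshold, down to the final rejection boundary. Cuts give further information from inside the rejection region.

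The work closest to Theorem~\ref{thm:main} is that of \citet{LZa,LZb}. They use the cumulative condition $\PP(p\le u)\le\PP(p\ge1-u)$ for $u\le1/2$, which super-uniformity implies, and study mirror rules whose rejection curves are fixed or fitted on other folds. Their condition is \eqref{eq:Gamma} with $\Gamma=1$ for the symmetric single-bin mask, and fixed scores in that mask give their flexible Barber--Cand\`es rule. Our result allows the curves to be refitted after every step on the hypotheses being tested, with access to the running counts and the views. Their proofs and ours build on the leave-one-out argument of \citet{BCS}. The additional step here handles the fact that changing one color changes the counts, and so may change all of the analyst's decisions.

Two other ingredients have precedents. Randomized maps from decoy ranks to target ranks appear in \citet{Emery}. Geometric grids with a random phase, and an optimal constant $e$, are familiar from randomized online bidding \citep{Chrobak}.

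\begin{table}[h]
\centering\small
\caption{Null assumptions, and the information used to choose the rejection region.}
\label{tab:methods}
\begin{tabular}{llll}
\toprule
Method & Null $p$-values & Information & Interactive\\
\midrule
AdaPT & Mirror-conservative & Exact masked values & Yes\\
STAR, \adaptg & Non-decreasing density & Exact masked values & Yes\\
IHW, SABHA & Super-uniform & Censored at a fixed level & No\\
Li and Zhang & Cumulative mirror condition & Other folds & No\\
\adapto, binned & Super-uniform & Bins, moving censoring & Yes\\
\adapto, jittered & Super-uniform & Jittered masked values & Yes\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

\subsection{Limitations}

We have kept the independence assumption of \citet{CF}. Without it, mirror thresholds can fail even when they are not interactive \citep{Zhang}. The lower bounds of Section~\ref{sec:cost} concern ordered masking schemes that must protect against every strategy, and do not apply when the analyst is confined to a small class of models. Theorem~\ref{thm:power} does not measure how the choice of cuts affects learning in moderate samples, which calls for an empirical study.

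\subsection{Summary}

Interactive FDR control is possible with any independent valid $p$-values, at the nominal level and with the estimator \eqref{eq:fdphat}. In exchange, the analyst cannot both threshold the exact $p$-values and see them all in masked form. She may keep the exact $p$-values and view them at resolution $e^L$, at a cost of $1+1/L$ in the estimate. Or she may see every masked value, after the red $p$-values are inflated by a factor of at most $e$.

\appendix
\section{Appendix}

\subsection{FDR Control}\label{app:fdr}

\begin{proof}[Proof of Theorem~\ref{thm:exact}, upper bound]
Assume $\Gamma=\Gamma(\cP)<\infty$. If $E$ is a lower set and $\varphi\ge0$ is a measurable function of the view, then $E\cap\{\varphi(w)>y\}$ is a lower set for each $y$. Integrating \eqref{eq:Gamma} over $y>0$ gives
\begin{equation}\label{eq:weighted}
\zeta\,\EE_P\bigl[\varphi(w)\one\{\text{red},(w,m)\in E\}\bigr]\le\Gamma\,\EE_P\bigl[\varphi(w)\one\{\text{blue},(w,m)\in E\}\bigr],\qquad P\in\cP .
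\end{equation}

\emph{The shifted run.} Run the analyst's strategy on the actual data and seed, but report $(A_t-1,R_t+1)$ to her in place of the counts $(A_t,R_t)$ of that run. She chooses scores and decides when to stop using the reported counts. Abandon the run as soon as no masked blue hypothesis remains. Let $\cB$ be the set of masked blue hypotheses when she stops, with $\cB=\emptyset$ if the run is abandoned. The definition of $\cB$ does not single out any hypothesis.

\emph{The run that protects $i$.} Fix a null $i$. Condition on the seed and on the $p$-values and randomizations of all other hypotheses. By independence, $p_i$ still has its law in $\cP$, and the scheme is applied to it with fresh randomization.

For each possible view $w$, define a run in which $i$ is masked, has view $w$, is counted as red, and is never removed. At each step, the highest-scoring masked hypothesis other than $i$ is removed. This run depends only on $w$ and the conditioned variables. Let $T(w)$ be the step at which the analyst stops. Put $T(w)=\infty$ if she continues even when only $i$ is left. When $T(w)<\infty$, let $a(w)$ be the number of masked blue hypotheses other than $i$ at that step; otherwise put $a(w)=0$.

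Let $E$ be the set of pairs $(w,m)$ for which $T(w)<\infty$ and, at every step $t<T(w)$ of this run, the score $S_{i,t}(m)$ loses to the score of the removed hypothesis under the tie-breaking rule. This set is measurable. Since each $S_{i,t}$ is non-decreasing and the run does not depend on $m$, it is a lower set.

\emph{If $i$ is red.} By induction on $t$, the actual run has the same history as the run protecting $i$, with $w=w_i$, for as long as $i$ stays masked. So $H_i$ is rejected exactly when $(w_i,m_i)\in E$. In that case \eqref{eq:fdphat} gives
\begin{equation}\label{eq:red}
\frac1R\le\frac{\alpha\zeta}{1+a(w_i)} .
\end{equation}

\emph{If $i$ is blue.} While $i$ stays masked, the counts reported in the shifted run are those obtained by counting $i$ as red. By the same induction, the shifted run has the same history as the run protecting $i$ for as long as $i$ stays masked. If $(w_i,m_i)\in E$, it therefore stops at step $T(w_i)$ with
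\begin{equation}\label{eq:blue}
i\in\cB,\qquad|\cB|=1+a(w_i).
\end{equation}

Apply \eqref{eq:red}, then \eqref{eq:weighted} with $\varphi(w)=1/(1+a(w))$, then \eqref{eq:blue}. Averaging over the conditioned variables, we obtain
\begin{align*}
\EE\left[\frac{\one\{H_i\text{ rejected}\}}{\max\{R,1\}}\right]
&\le\alpha\zeta\,\EE\left[\frac{\one\{i\text{ red},\,(w_i,m_i)\in E\}}{1+a(w_i)}\right]\\
&\le\alpha\Gamma\,\EE\left[\frac{\one\{i\text{ blue},\,(w_i,m_i)\in E\}}{1+a(w_i)}\right]
\le\alpha\Gamma\,\EE\left[\frac{\one\{i\in\cB\}}{\max\{|\cB|,1\}}\right].
\end{align*}
The last fractions sum to at most one over $i$. Summing over the nulls gives $\mathrm{FDR}\le\alpha\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}, lower bound]
We may assume $\Gamma(\cP)>0$. Take any $0<\Gamma'<\min\{\Gamma(\cP),1/\alpha\}$. There are $P\in\cP$ and a lower set $E$ whose red and blue probabilities, $v$ and $u$ respectively, satisfy $\zeta v>\Gamma'u$. Define $\beta>0$ by $v/(v+\beta)=\alpha\Gamma'$.

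Take $n_0$ independent nulls with law $P$ and $n_1=\lceil\beta n_0\rceil$ non-nulls with $p$-value $0$. Give the nulls the scores $S_{i,t}(m)=\one\{(w_i,m)\notin E\}$, which are non-decreasing, and give the non-nulls the score $0$. This strategy first removes all masked nulls outside $E$. Let $t_0$ be the step at which that would be complete. By the law of large numbers, as $n_0\to\infty$,
\[
\hFDP_{t_0}\ \to\ \frac{u}{\zeta(v+\beta)}=\alpha\,\frac{\Gamma'u}{\zeta v}<\alpha
\]
in probability. So the procedure stops by step $t_0$ with probability tending to one.

Let $V_E$ be the number of red nulls in $E$. A stop at any step up to $t_0$ rejects at least $V_E$ nulls and exactly $n_1$ non-nulls. The FDP is then at least $V_E/(V_E+n_1)$, which converges to $\alpha\Gamma'$. Hence the supremum of the FDR is at least $\alpha\Gamma'$. Let $\Gamma'$ increase to $\min\{\Gamma(\cP),1/\alpha\}$.
\end{proof}

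\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:exact} it suffices to check \eqref{eq:Gamma} with $\Gamma=1$. Let $p$ have a law in $\cS_\nu$ and put $\rho=\PP(p\le\nu)/\nu$. By \eqref{eq:Snu},
\begin{equation}\label{eq:tails}
\PP(p\le u)\le\rho u\qquad\text{and}\qquad\PP(\nu-u<p\le\nu)\ge\rho u\qquad(0\le u\le\nu).
\end{equation}
In particular $\PP(p=0)=0$.

\emph{Binned mask.} Condition on the cuts if they are random. The bin $I_\infty$ has probability zero, so it is enough to treat each finite label $k$ and sum. The section $E_k=\{m:(k,m)\in E\}$ is an initial segment of $[0,\am]$. If it misses $I_k$, its red probability is zero.

Otherwise $c_{k+1}\in E_k$. Put $s=\min\{\sup E_k,c_k\}$. Then
\[
\PP(\text{red},\,w=k,\,m\in E_k)\le\PP(p\le s)\le\rho s .
\]
If $\nu-\zeta Zs/c_k<p\le\nu$, then $p$ is blue. If also $w=k$, both terms of the maximum in \eqref{eq:binned} lie in $E_k$. Hence, by \eqref{eq:tails},
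\[
\PP(\text{blue},\,w=k,\,m\in E_k)\ge\frac{c_k}{Z}\cdot\rho\,\frac{\zeta Zs}{c_k}=\zeta\rho s .
\]

\emph{Jittered mask.} Given $p>0$, the variable $pe^U$ has density $1/m$ on $[p,ep]$. For a Borel set $G\subseteq[0,\am]$, Fubini's theorem and \eqref{eq:tails} give
\begin{align*}
\PP(\text{red},\,m\in G)&=\int_G\frac{\PP(m/e\le p\le m)}{m}\,dm\le\rho\,\mathrm{Leb}(G),\\
\PP(\text{blue},\,m\in G)&=\PP(\lambda<p\le\nu)\,\frac{\mathrm{Leb}(G)}{\am}\ge\zeta\rho\,\mathrm{Leb}(G).
\end{align*}
Take $G=\{m:(m,m)\in E\}$.
\end{proof}

\subsection{Power}\label{app:power}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
(a) The scores are admissible because $q$ is non-decreasing in $m$. The two procedures have the same colors and masked values. With the same tie-breaking rule they remove the same hypothesis at each step and stop at the same time.

(b) The function $F(c)=\PP(1\in\cM_0,\,q_1\le c)$ is continuous on $[0,1]$. Put $\bar u=F(1)$. For masked $i$ put $u_i=F(q_i)$ and $\hat u_i=F(\hat q(m_i,x_i))$, and let $\cN(u)=\{i\in\cM_0:u_i\le u\}$. By the Glivenko--Cantelli theorem, $|\cN(u)|/n\to u$ uniformly on $[0,\bar u]$.

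Continue the analyst's run until the masking set is empty, ignoring the stopping rule. We claim that
\begin{equation}\label{eq:path}
\max_t\ \bigl|\cM_t\,\triangle\,\cN(|\cM_t|/n)\bigr|=o_P(n).
\end{equation}
Fix $\delta>0$. By uniform continuity of $F$ and Markov's inequality, only $o_P(n)$ masked indices have $i\le n'$ or $|\hat u_i-u_i|>\delta$. Set these aside. For each $t$ there is $v_t\in[0,\bar u]$ such that $\cM_t$ contains all remaining indices with $\hat u_i<v_t$ and none with $\hat u_i>v_t$. Apart from the indices set aside, we thus have
\[
\cN(v_t-2\delta)\subseteq\cM_t\subseteq\cN(v_t+\delta).
\]
The uniform convergence above bounds the left side of \eqref{eq:path} by $O(\delta n)+o_P(n)$. Since $\delta$ is arbitrary, the claim follows. It also holds for the oracle, which is the case $n'=0$ and $\hat q=q$.

A masked hypothesis is blue with conditional probability $q_i$. So \eqref{eq:path} and the Glivenko--Cantelli theorem give, for either run and uniformly in $t$,
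\[
\frac{\alpha\zeta R_t-A_t-1}{n}=h\Bigl(\frac{|\cM_t|}{n}\Bigr)+o_P(1),\qquad
h(u)=\int_0^{\min\{u,\bar u\}}\bigl\{\alpha\zeta-(1+\alpha\zeta)F^{-1}(v)\bigr\}\,dv .
\]
The quantile function $F^{-1}$ is strictly increasing because $F$ is continuous. Hence $h$ is strictly concave on $[0,\bar u]$. Also $h(0)=0$, and $h$ is positive just to the right of zero by assumption. There is therefore $u^*\in(0,\bar u]$ with $h>0$ on $(0,u^*)$ and $h<0$ on $(u^*,\bar u]$.

Condition \eqref{eq:fdphat} says that $\alpha\zeta R_t-A_t-1\ge0$. The size $|\cM_t|$ starts at $n\bar u+o_P(n)$ and falls by one per step, so both runs stop with $|\cM_t|=nu^*+o_P(n)$. By \eqref{eq:path}, both rejection sets differ from the red part of $\cN(u^*)$ in $o_P(n)$ indices. The size of that set divided by $n$ converges to $\int_0^{u^*}\{1-F^{-1}(v)\}\,dv>0$.
\end{proof}

\subsection{Optimality of the Masking Schemes}\label{app:cost}

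Both lower bounds apply \eqref{eq:Gamma}, with $\Gamma=1$, to the laws $P_a$ for $0<a\le\am$. Recall that $P_a$ has an atom of mass $a$ at $a$ and agrees with Lebesgue measure on $(a,1]$. In both theorems only $p$-values above $\am$ can be blue. Every blue probability is therefore the same under $P_a$ as under the uniform law.

\begin{proof}[Proof of Theorem~\ref{thm:resolution}]
For $p\le\am$ let $K(p,\cdot)$ be the law of the view. Put $a_j=\am e^{-jL}$ for $j\ge0$. For $j\ge1$ let
\[
G_j=\{w:\ell(w)<a_j\le e^L\ell(w)\}.
\]
These sets are disjoint, and $K(a_j,G_j)\ge\gamma$. Let $G_0$ be the complement of their union. Then $\Lambda=\sum_{j\ge0}\Lambda_j$, where $\Lambda_j(s)=\zeta^{-1}\PP(\text{blue},\,w\in G_j,\,m\le s)$ for a uniform $p$-value.

Fix $s<\am$. Apply \eqref{eq:Gamma} to the lower set $G_j\times[0,s]$, using $P_s$ if $a_j>s$ and $P_{a_j}$ otherwise. Since the scheme is faithful,
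\[
\Lambda_j(s)\ge
\begin{cases}
s\,K(s,G_j), & a_j>s,\\[2pt]
\gamma a_j+\int_{a_j}^sK(p,G_j)\,dp, & a_j\le s .
\end{cases}
\]
Let $\kappa(p)=\sum_{j:\,a_j>p}K(p,G_j)\in[0,1]$. Summing over $j$ gives
\[
\Lambda(s)\ge s\kappa(s)+\gamma\sum_{j:\,a_j\le s}a_j+\int_0^s\{1-\kappa(p)\}\,dp .
\]
The average $\bar\kappa(s)=s^{-1}\int_0^s\kappa(p)\,dp$ lies in $[0,1]$ and is locally absolutely continuous. Dividing by $s^2$, we get for almost every $s$
\[
\frac{\Lambda(s)}{s^2}\ge\frac1s+\frac{\gamma}{s^2}\sum_{j:\,a_j\le s}a_j+\bar\kappa'(s).
\]
Integrate over $[a_J,a_0]$. The first term gives $JL$ and the last gives at least $-1$. On $[a_{j+1},a_j)$ the sum equals $a_{j+1}/(1-e^{-L})$, and $s^{-2}$ integrates to $(1-e^{-L})/a_{j+1}$. The middle term therefore gives $\gamma J$. This proves \eqref{eq:average}. Since $\Lambda$ is bounded, letting $J\to\infty$ gives the bound on the limit superior.

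For the converse, use the single-bin mask with probability $1-\gamma$. With probability $\gamma$, use the cuts $c_k=\am e^{-L(k-1+U)}$, $k\ge1$, where $U$ is uniform on $(0,1)$. Then $Z\le\am\{1+(1-e^{-L})^{-1}\}$, so \eqref{eq:room} holds and the scheme is valid by Theorem~\ref{thm:main}. When there are cuts, $c_k\le e^Lc_{k+1}$ for all $k\ge0$. Taking $\ell$ to be the left endpoint of the displayed bin thus gives resolution $(L,\gamma)$. Finally, averaging \eqref{eq:load} over the cuts,
\[
\Lambda(s)=s+\gamma\int_0^\infty\am e^{-Ly}\,\one\{\am e^{-Ly}\le s\}\,dy=s+\frac{\gamma s}{L}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:e}]
For $0<p\le p_0$ let $K(p,\cdot)$ be the law of $m$. By transparency, every event $\{m\in G\}$ corresponds to a lower set. So \eqref{eq:weighted} under $P_a$ gives, for all $0<a\le p_0$ and measurable $\varphi\ge0$,
\begin{equation}\label{eq:dual}
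a\int\varphi(m)\,K(a,dm)+\int_a^{p_0}\!\!\int\varphi(m)\,K(p,dm)\,dp\ \le\ \int_0^\infty\varphi(m)\,dm .
\end{equation}
Choose the non-negative function
\[
\varphi_a(m)=\frac{1-\log(Ca/m)}{a^2}\,\one\{Ca/e\le m\le Ca\},
\]
whose integral is $(C/a)\int_{1/e}^1(1+\log y)\,dy=C/(ea)$. Fix $0<\varepsilon<p_0$ and integrate \eqref{eq:dual} over $a\in[\varepsilon,p_0]$. By Fubini's theorem,
\begin{equation}\label{eq:integrated}
\int_\varepsilon^{p_0}\!\!\int\Bigl[p\,\varphi_p(m)+\int_\varepsilon^p\varphi_a(m)\,da\Bigr]K(p,dm)\,dp\ \le\ \frac Ce\log\frac{p_0}{\varepsilon}.
\end{equation}

Write $u=m/C$, so that $u\le p$ almost surely, and suppose $u\ge\varepsilon$. As a function of $a$, $\varphi_a(m)$ is supported on $[u,eu]$, where it is the derivative of $a^{-1}\log(a/u)$. The bracket in \eqref{eq:integrated} therefore equals $1/p$ if $p\le eu$, and $1/(eu)$ if $p>eu$. In both cases it is at least $1/p$.

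To handle $u<\varepsilon$, apply \eqref{eq:dual} with $a=\varepsilon$ and $\varphi=\one_{[0,C\varepsilon)}$. This gives
\[
\int_\varepsilon^{p_0}K\bigl(p,[0,C\varepsilon)\bigr)\,\frac{dp}{p}\le\frac{C\varepsilon}{\varepsilon}=C .
\]
Hence the left side of \eqref{eq:integrated} is at least $\log(p_0/\varepsilon)-C$. Dividing by $\log(p_0/\varepsilon)$ and letting $\varepsilon\to0$ yields $C\ge e$.

The jittered mask is valid by Theorem~\ref{thm:main}, and its other stated properties follow from its definition.
\end{proof}

\end{document}
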